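# Minimax optimal state estimators for certainty equivalent policies in partially observed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certainty equivalent policy applies the optimal state-feedback law to an estimate of the state. Bozkurt, Mahajan, Nayyar, and Ouyang allow an arbitrary estimator and bound the sub-optimality by a multiple of its error. In this paper, we ask which estimator should be used. We consider an $n$-dimensional state observed in Gaussian noise of level $\sigma$, with log-concave predictive beliefs, $K$ actions, and 1-Lipschitz action-value functions. We show that a deterministic estimator which does not depend on the cost has sub-optimality at most

$$\sigma\sqrt{n\tanh\frac{\log K}{2n}}\;\le\;\sigma\sqrt{\frac{\log K}{2}}$$

per step, although the estimation error is typically of order $\sigma\sqrt n$. As $\min(n,K)\to\infty$, no estimator has a smaller worst case, even in the leading constant. In linear Gaussian systems, the estimator uses the square root of the Kalman gain. With two actions, the conditional mean can be worse by a factor of order $\sqrt n$.

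## I. Introduction

A controller that sees only noisy measurements of the state faces a partially observable Markov decision process (POMDP). Dynamic programming over beliefs solves such problems in principle [1], but they are computationally hard [2]. A common alternative is to compute an optimal policy $\pi=(\pi_1,\dots,\pi_T)$ of the fully observed Markov decision process (MDP), choose estimators $\mathcal E_t$ that map the history $h_t$ to a state, and use

$$\mu^{\mathcal E}_t(h_t)=\pi_t(\mathcal E_t(h_t)). \tag{1}$$

Bozkurt, Mahajan, Nayyar, and Ouyang [3] study these *certainty equivalent policies* for arbitrary estimators. For Lipschitz models, their sub-optimality bound is a weighted sum of the errors $\eta_t=\sup_{h_t}\mathbb E[\,|S_t-\mathcal E_t(h_t)|\mid h_t]$. Other recent analyses of certainty equivalence treat learned perception maps [4], small process noise under full observation [5], and action-dependent observations [6].

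Once the estimator is free, it can be optimized. The bound of [3] suggests minimizing the estimation error. For Gaussian beliefs this gives the minimum mean square error (MMSE) estimate, as in linear quadratic control. However, if the belief on $\mathbb R^n$ is Gaussian with covariance $\varsigma^2I_n$, then every estimator has $\eta_t\ge\varsigma\sqrt{n-1}$, so the bound grows with the dimension. This raises two questions.

1. Which estimator minimizes the worst-case sub-optimality of (1)?
2. How large is that worst case?

We answer both for systems observed in additive Gaussian noise whose predictive beliefs are log-concave. This class is narrower than that of [3], but it includes non-linear dynamics and non-convex costs. The asymptotically optimal estimator transports the observation backward along the heat flow of the predictive belief, so that the estimate has the same conditional law as the state.

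This transport map is known. It is the construction of Kim and Milman [7], and it is the probability flow of diffusion models [8]. Klartag and Putterman [9] showed that it is a contraction for log-concave laws. Estimators that preserve the law of the signal are studied in the perception–distortion literature [10], [11], including for Kalman filtering [12] and with flow-based denoisers [13], [14]. That literature measures squared error and distances between laws, and its use in control is listed as a research direction in [15]. To our knowledge, the decision-theoretic guarantee and the converse proved here are new.

The best guarantee that we can obtain from existing tools uses posterior sampling [16] or the QMDP rule [17] together with a sub-Gaussian selection bound [18]. It is $\sigma\sqrt{2\log K}$ per step (Remark 2). Our bound is at most half of this, and posterior sampling provably does not attain it.

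We make three contributions.

- We prove a sub-optimality bound for the flow estimator that holds for all $n$ and $K$ and stays bounded as $n\to\infty$ (Theorem 1).
- We prove an asymptotically matching lower bound for all estimators, including randomized ones that know the cost (Theorem 2). The same formula gives the worst-case difference between the optimal costs of the POMDP and the MDP.
- We show by examples that the MMSE estimate and the last observation can lose a factor of order $\sqrt n$, and that the flow estimator is asymptotically optimal in large particle systems at a fixed noise level.

Sec. II contains the model and the results, and Sec. III the examples. The proofs are in Sec. IV and the appendices, and Sec. V concludes.

*Notation.* Random variables are uppercase, their values are lowercase, and $Y_{1:t}=(Y_1,\dots,Y_t)$. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. The density of $\mathcal N(0,uI)$ is $\gamma_u$. Shannon entropy is $\mathsf{Ent}$, and logarithms are natural. For $x\ge0$, we define

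$$\Psi_n(x)=\sqrt{n\tanh\frac{x}{2n}}\;\le\;\min\bigl\{\sqrt{x/2},\ \sqrt n\bigr\}.$$

This function is concave and increasing, and $\Psi_n(0)=0$.

## II. System model and the main results

The POMDP $\mathcal P$ has horizon $T$, state space $\mathbb R^n$, and an action set $\mathcal A$ with $K$ elements. The state and the observation satisfy

$$S_{t+1}\sim P_t(\cdot\mid S_t,A_t),\qquad Y_t=S_t+\sigma N_t,$$

where $\sigma>0$ and $N_t$ is standard Gaussian and independent of $S_t$ and the past. The per-step costs $c_t(s,a)$ are bounded and measurable.

We write $H_t^-=(Y_{1:t-1},A_{1:t-1})$ and $H_t=(H_t^-,Y_t)$. A policy $\mu$ chooses $A_t$ from $H_t$, possibly at random. Its expected total cost is $J(\mu)$, and $J^{\mathcal P}=\inf_\mu J(\mu)$. The *sub-optimality* of $\mu$ is $J(\mu)-J^{\mathcal P}$.

For the fully observed MDP $\mathcal M$, set $V_{T+1}=0$ and

$$Q_t(s,a)=c_t(s,a)+\int V_{t+1}(s')P_t(ds'\mid s,a),\qquad V_t(s)=\min_aQ_t(s,a).$$

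Let $\pi_t$ be a measurable minimizer and let $J^{\mathcal M}=\mathbb E[V_1(S_1)]$.

**Assumption 1.** For each $t$ and $a$, the function $Q_t(\cdot,a)$ is $L_t$-Lipschitz.

In the Lipschitz setting of [3], the cost has constant $L^c_t$ and the dynamics have Wasserstein-1 constant $L^P_t$. Assumption 1 then holds with $L_T=L_T^c$ and $L_t=L^c_t+L^P_tL_{t+1}$ [19].

The *predictive belief* $b_t(\cdot\mid h_t^-)$ is the law of $S_t$ given $H_t^-=h_t^-$. It does not depend on the policy [1].

**Assumption 2.** There is a $\beta\in[0,\sigma^{-2})$ such that each predictive belief has a density for which $b_t(s\mid h_t^-)e^{-\beta|s|^2/2}$ is log-concave in $s$.

The case $\beta=0$ is log-concavity, and $\beta>0$ permits multimodal beliefs. We write $\bar\sigma=\sigma/\sqrt{1-\beta\sigma^2}$.

### A. The flow estimator

Let $\rho$ be a density with the property in Assumption 2, and let $\rho_u=\rho*\gamma_u$. Given $y\in\mathbb R^n$, solve

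$$\frac{dx_u}{du}=-\frac12\nabla\log\rho_u(x_u),\qquad x_{\sigma^2}=y, \tag{2}$$

backward in $u$, and set $\Phi^\rho(y)=\lim_{u\downarrow0}x_u$. Lemma 3 shows that this limit exists.

**Definition 1.** The *flow estimator* is $\mathcal F_t(h_t)=\Phi^{\rho}(y_t)$ with $\rho=b_t(\cdot\mid h_t^-)$.

This estimator is deterministic and uses neither the costs nor $\pi$. Our first result bounds the sub-optimality of its certainty equivalent policy $\mu^{\mathcal F}$.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$J(\mu^{\mathcal F})-J^{\mathcal P}\le J(\mu^{\mathcal F})-J^{\mathcal M}\le\bar\sigma\sum_{t=1}^TL_t\,\Psi_n\bigl(\mathsf{Ent}(A_t\mid H_t^-)\bigr)\le\bar\sigma\,\Psi_n(\log K)\sum_{t=1}^TL_t, \tag{3}$$

*where the entropies are computed under $\mu^{\mathcal F}$.*

For infinite action sets, a covering number replaces $K$.

**Corollary 1.** *Let $\mathcal A$ be a Borel space, suppose that $\mathcal M$ has measurable minimizers $\pi_t$, and let Assumptions 1 and 2 hold. Suppose that a measurable map $q:\mathcal A\to\mathcal A$ takes at most $N$ values and satisfies $|Q_t(s,a)-Q_t(s,q(a))|\le\varepsilon$ for all $t,s,a$. Then*

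$$J(\mu^{\mathcal F})-J^{\mathcal P}\le2\varepsilon T+\bar\sigma\,\Psi_n(\log N)\sum_{t=1}^TL_t.$$

For example, if $\mathcal A=[0,1]^m$ and each $Q_t(s,\cdot)$ is $M$-Lipschitz in the maximum norm, one may take $\log N=m\log\lceil M/\varepsilon\rceil$. The bound is then governed by the number of inputs $m$, however large $n$ is.

**Remark 1.** The bound of [3] holds at each history, whereas (3) averages over observations. Our proof also bounds the sub-optimality of the cost-to-go from a fixed $h_t$ by

$$2L_t\,\mathbb E\bigl[|S_t-\mathcal F_t(h_t)|\bigm|h_t\bigr]+\bar\sigma\,\Psi_n(\log K)\sum_{t'>t}L_{t'},$$

because $Q_t(s,\pi_t(\hat s))-V_t(s)\le2L_t|s-\hat s|$. Thus the estimation error enters at one step only. No deterministic cost-independent estimator avoids this first term. To see this, take $T=1$, fix $h_1$, and let $c_1(s,\pm1)=\pm(\min\{|s-\mathcal E_1(h_1)|,C\}-\varepsilon)$ with $C$ large and $\varepsilon>0$ small.

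**Remark 2.** *Posterior sampling* draws the estimate from the law of $S_t$ given $h_t$. Let $\bar Q(a)=\mathbb E[Q_t(S_t,a)\mid h_t]$. Under posterior sampling,

$$\mathbb E[Q_t(S_t,A_t)-V_t(S_t)\mid h_t]=\mathbb E\bigl[\bar Q(\pi_t(S_t))-Q_t(S_t,\pi_t(S_t))\bigm|h_t\bigr].$$

This is at most the expected maximum of $K$ centered sub-Gaussian variables, and hence at most $L_t\bar\sigma\sqrt{2\log K}$ by (F2) in Sec. IV. The QMDP rule minimizes $\bar Q$, so it obeys the same bound. Lemma 6 below improves the guarantee for QMDP to the last expression in (3). Unlike (1), however, QMDP needs the posterior mean of every action value.

### B. Optimality of the flow estimator

For $K\ge3$, define

$$\Theta_{n,K}=\Psi_n(\log K)-2\sqrt{\log\log K}-4.$$

**Theorem 2.** *Fix $n\ge1$, $K\ge3$, $T\ge1$, $\sigma>0$, and $L_1,\dots,L_T>0$. Each of the following holds in some model that satisfies Assumptions 1 and 2 with $\beta=0$.*

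*(a) Every estimator $\mathcal E$, even one that is randomized and depends on the costs, has $J(\mu^{\mathcal E})-J^{\mathcal P}\ge\sigma\Theta_{n,K}\sum_tL_t$.*

*(b) $J^{\mathcal P}-J^{\mathcal M}\ge\sigma\Theta_{n,K}\sum_tL_t$.*

*(c) Posterior sampling has sub-optimality at least $\sqrt2\,\sigma\Theta_{n,K}\sum_tL_t$.*

**Corollary 2.** *Take suprema over the models with given $n,K,T,\sigma,L_{1:T}$ that satisfy Assumptions 1 and 2 with $\beta=0$. As $\min(n,K)\to\infty$, each of*

$$\sup\,\inf_{\mathcal E}\bigl[J(\mu^{\mathcal E})-J^{\mathcal P}\bigr],\qquad\sup\bigl[J(\mu^{\mathcal F})-J^{\mathcal P}\bigr],\qquad\sup\bigl[J^{\mathcal P}-J^{\mathcal M}\bigr]$$

*equals $(1-o(1))\,\sigma\sqrt{n\tanh\frac{\log K}{2n}}\,\sum_tL_t$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 2 with $K'=\min\{K,\lfloor e^{n^2}\rfloor\}$ actions and add $K-K'$ copies of one action. We have $\Psi_n(\log K')/\Psi_n(\log K)\to1$. Also, $\Psi_n(\log K')^2$ is of order $\min\{n,\log K'\}$, while $\log\log K'\le2\log\min\{n,\log K'\}$. Hence $\Theta_{n,K'}/\Psi_n(\log K')\to1$. ∎

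A dimension-free bound requires some condition on the beliefs, as the next result shows. Its proof is in Appendix A.

**Proposition 1.** *For each $n$ there is a model with $T=1$, $K=3$, and $L_1=1$, violating Assumption 2, in which every certainty equivalent policy has sub-optimality at least $\frac\sigma5\sqrt{n/\lceil\log_2(2n)\rceil}$.*

## III. Illustrative examples

### A. Linear Gaussian dynamics with non-quadratic cost

*1) System model.* Let $S_{t+1}=FS_t+B(A_t)+W_t$, where $F$ is a matrix, $B:\mathcal A\to\mathbb R^n$, and $S_1,W_1,W_2,\dots$ are independent non-degenerate Gaussian vectors. The costs are bounded and $L^c$-Lipschitz in the state.

*2) Certainty equivalent policy.* The Kalman filter gives the predictive belief $\mathcal N(m_t,\Sigma_t)$ and the gain $G_t=\Sigma_t(\Sigma_t+\sigma^2I_n)^{-1}$, which is symmetric and positive definite. Equation (2) becomes $\dot x_u=\frac12(\Sigma_t+uI_n)^{-1}(x_u-m_t)$, so $(\Sigma_t+uI_n)^{-1/2}(x_u-m_t)$ is constant in $u$. Therefore

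$$\mu_t^{\mathcal F}(h_t)=\pi_t\bigl(m_t+G_t^{1/2}(y_t-m_t)\bigr).$$

The filter itself is still updated with $G_t$. Only the estimate passed to the controller uses the square root.

*3) Sub-optimality bound.* Assumption 2 holds with $\beta=0$. If $F$ has operator norm $\lambda<1$, the sub-optimality is at most $\frac{T\sigma L^c}{1-\lambda}\sqrt{(\log K)/2}$ in every dimension.

### B. An alarm problem in which every other scalar gain fails

*1) System model.* The states are i.i.d. $\mathcal N(0,\tau^2I_n)$. The action $a\in\{-1,1\}$ declares whether the root mean square of the coordinates exceeds a threshold $\theta$. The cost is

$$c_t(s,a)=a\bigl(\min\{|s|/\sqrt n,\,2\theta\}-\theta\bigr),$$

so $L_t=1/\sqrt n$.

*2) Certainty equivalent policy.* Consider the estimate $gy_t$ with $g\ge0$, and let $\hat\tau=g\sqrt{\tau^2+\sigma^2}$. The flow estimator is the case $\hat\tau=\tau$. For any other $g$, choose $\theta=(\tau+\hat\tau)/2$.

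*3) Sub-optimality bound.* As $n\to\infty$, we have $|S_t|/\sqrt n\to\tau$ and $|gY_t|/\sqrt n\to\hat\tau$ in probability. These limits lie on opposite sides of $\theta$. The policy therefore takes the wrong action with probability tending to one, while a constant action is asymptotically optimal. Its sub-optimality per step tends to $|\tau-\hat\tau|$.

For $\tau=\sigma$, this limit is $(1-1/\sqrt2)\sigma$ for the MMSE estimate and $(\sqrt2-1)\sigma$ for the last observation. By Theorem 1, the flow estimator loses at most $0.59\,\sigma/\sqrt n$ per step, for every two-action cost with the same Lipschitz constant.

### C. Non-linear multi-particle systems

*1) System model.* The state $S_1$ has a log-concave density, and particle $i\in\{1,\dots,n\}$ evolves as

$$S^i_{t+1}=f^i(S_t,A_t)+W^0_t+W^i_t.$$

All noise variables are independent of each other and of $S_1$. The common noise $W^0_t$ has a log-concave density. Each $W^i_t$ has the logistic density proportional to $\cosh^{-2}(w/(2\tau))$.

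For each $a$, the map $f(\cdot,a)$ is $C^2$ and $\lambda$-Lipschitz with $\lambda<1$, and

$$\sum_{i=1}^n\bigl|z^\top\nabla_s^2f^i(s,a)\,z\bigr|\le\kappa|z|^2\quad\text{for all }s,z. \tag{4}$$

For instance, (4) holds if each particle enters at most $d$ of the functions $f^i$ and each Hessian has operator norm at most $\kappa/d$. The cost is bounded and $(L^c/\sqrt n)$-Lipschitz, as is any average of bounded $L^c$-Lipschitz costs of single particles.

*2) Certainty equivalent policy.* We apply the flow estimator to the full state. It is well defined by the following lemma, proved in Appendix B.

**Lemma 1.** *If $\kappa\sigma^2\le\tau$, then Assumption 2 holds with $\beta=0$.*

*3) Sub-optimality bound.* For $\kappa\sigma^2\le\tau$, Theorem 1 gives

$$\frac{J(\mu^{\mathcal F})-J^{\mathcal P}}T\le\frac{\sigma L^c}{1-\lambda}\sqrt{\tanh\frac{\log K}{2n}}.$$

This tends to zero whenever $\log K=o(n)$, although the noise on each particle is fixed. No exchangeability or mean-field structure is needed.

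## IV. Analysis

The upper bound adds the observation noise gradually and tracks how much the partly corrupted state reveals about the action. The lower bound uses costs that are distances to random codebooks.

### A. Background

We use four standard facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [20].
- **(F2)** Suppose $X$ has a density equal to a log-concave function times $e^{-\alpha|x|^2/2}$, with $\alpha>0$. Then $\operatorname{Cov}(X)\preceq\alpha^{-1}I_n$ [21]. Moreover, $\mathbb Ee^{\theta(f(X)-\mathbb Ef(X))}\le e^{\theta^2/(2\alpha)}$ for every 1-Lipschitz $f$ and real $\theta$ [22].
- **(F3)** For standard Gaussian $Z$, 1-Lipschitz $f$, and $x\ge0$, we have $\operatorname{Var}f(Z)\le1$ and $\mathbb P(f(Z)\le\mathbb Ef(Z)-x)\le e^{-x^2/2}$ [22].
- **(F4)** For a Poisson process $\mathcal C$ on $\mathbb R^n$ with constant intensity $\lambda$ and measurable $\varphi\ge0$, we have $\log\mathbb E\exp\sum_{x\in\mathcal C}\varphi(x)=\lambda\int(e^\varphi-1)$ [23].

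We also use the performance difference identity (cf. [24]).

**Lemma 2.** *For every policy $\mu$,*

$$J(\mu)-J^{\mathcal M}=\sum_{t=1}^T\mathbb E^\mu[Q_t(S_t,A_t)-V_t(S_t)].$$

*In particular, $J^{\mathcal P}\ge J^{\mathcal M}$.*

*Proof.* Sum the equality $\mathbb E\,c_t(S_t,A_t)=\mathbb E\,Q_t(S_t,A_t)-\mathbb E\,V_{t+1}(S_{t+1})$ over $t$. The last claim follows from $Q_t\ge V_t$. ∎

### B. The flow

In Secs. IV-B and IV-C, fix $\rho$ as in Sec. II-A and set $v=\sigma^2$ and $\Lambda=(1-\beta v)^{-1/2}$. Let $S\sim\rho$, let $B$ be an independent standard Brownian motion, and set $X_u=S+B_u$ and $Y=X_v$.

The next lemma is essentially known [7], [9]. We prove the form that we need.

**Lemma 3.** *For $0<\epsilon\le u\le v$, the map $\Phi_{\epsilon,u}:x_u\mapsto x_\epsilon$ defined by the differential equation in (2) is smooth in $(u,x_u)$, is $\Lambda$-Lipschitz, and pushes $\rho_u$ forward to $\rho_\epsilon$. The limit $\Phi^\rho=\lim_{\epsilon\downarrow0}\Phi_{\epsilon,v}$ exists everywhere, and $\Phi^\rho(Y)\sim\rho$.*

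*Proof.* Differentiating the convolution gives

$$\nabla\log\rho_u(x)=-\frac{\mathbb E[B_u\mid X_u=x]}u,\qquad\nabla^2\log\rho_u(x)=\frac{\operatorname{Cov}(S\mid X_u=x)}{u^2}-\frac{I_n}u.$$

The conditional density of $S$ satisfies (F2) with $\alpha=1/u-\beta$. Hence

$$-\frac1uI_n\preceq\nabla^2\log\rho_u\preceq\frac\beta{1-\beta u}I_n. \tag{5}$$

The field $w_u=-\frac12\nabla\log\rho_u$ is therefore smooth and uniformly Lipschitz for $u\in[\epsilon,v]$, so it generates a smooth flow. The heat equation reads $\partial_u\rho_u+\nabla\cdot(\rho_uw_u)=0$, and Liouville's formula then gives the push-forward property.

For two trajectories, (5) gives

$$\frac d{du}|x_u-x_u'|^2\ge-\frac\beta{1-\beta u}|x_u-x_u'|^2.$$

Thus $|x_u-x'_u|^2/(1-\beta u)$ is non-decreasing, which gives the Lipschitz bound.

If $x_v=Y$, then $x_u\sim\rho_u$, and

$$\mathbb E\int_0^v|\dot x_u|\,du\le\frac12\int_0^v\sqrt{n/u}\,du<\infty.$$

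So the limit exists for Lebesgue almost every $y$, and by the uniform Lipschitz bound for every $y$. Its law is $\rho$ because $\rho_\epsilon\to\rho$ weakly. ∎

The flow is a pointwise limit of Picard iterates, so $\mathcal F_t$ is a measurable function of the history.

### C. Key lemmas

Let $A=a(Y)$, where $a$ is measurable and takes finitely many values. Discard the values $k$ for which $a^{-1}(k)$ is Lebesgue null. For $0\le u<v$, define

$$p_k(u,x)=\mathbb P\bigl(a(x+B_v-B_u)=k\bigr),\qquad j=\sum_k\frac{|\nabla p_k|^2}{p_k},\qquad\mathcal I(u)=\mathbb E\,j(u,X_u).$$

The functions $p_k$ are smooth and positive, and they sum to one. They satisfy $Dp_k=0$, where $D=\partial_u+\frac12\Delta$. The quantity $\mathcal I(u)$ is the mean Fisher information that the action carries about $X_u$.

The first lemma adapts the computation behind the concavity of entropy power [25], [26] to this backward equation.

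**Lemma 4.** *The function $\mathcal I$ is $C^1$ on $[0,v)$ and satisfies*

$$\frac12\int_0^v\mathcal I(u)\,du\le\mathsf{Ent}(A),\qquad\mathcal I'\ge\frac{\mathcal I^2}n.$$

*Proof.* Let $\psi_k=\log p_k$. Then $D\psi_k=-\frac12|\nabla\psi_k|^2$, and consequently

$$D|\nabla\psi_k|^2=\|\nabla^2\psi_k\|_F^2-\nabla\psi_k\cdot\nabla|\nabla\psi_k|^2.$$

For smooth $F$ we have $D(p_kF)=p_k(DF+\nabla\psi_k\cdot\nabla F)$. Taking $F=\psi_k$ and $F=|\nabla\psi_k|^2$ and summing over $k$ gives

$$D\sum_kp_k\log p_k=\frac j2,\qquad Dj=\sum_kp_k\|\nabla^2\psi_k\|_F^2. \tag{6}$$

We check that expectations may be taken in Itô's formula. Fix $u_1<v$ and let $u\le u_1$. Each derivative of $p_k$ is the Gaussian expectation of the indicator defining $p_k$ times a polynomial in the noise. By Hölder's inequality, it is $O(p_k^{1-\theta})$ for every $\theta\in(0,1)$, uniformly in $(u,x)$. Hence $\psi_k$ and each of its derivatives are $O(p_k^{-\theta})$ for every $\theta>0$. It follows that $p_k$ times any polynomial in $\psi_k$ and its derivatives is bounded.

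All integrands in Itô's formula for the two functions in (6) are thus bounded and continuous on $[0,u_1]\times\mathbb R^n$. In particular, the stochastic integrals have mean zero and $\mathcal I$ is $C^1$.

Since $\mathbb P(A=k\mid X_u)=p_k(u,X_u)$, the first identity in (6) gives

$$\frac12\int_0^{u_1}\mathcal I=\mathsf{Ent}(A\mid X_0)-\mathsf{Ent}(A\mid X_{u_1})\le\mathsf{Ent}(A).$$

Letting $u_1\uparrow v$ proves the first claim.

For the second, $\sum_kp_k=1$ implies $\sum_kp_k\Delta\psi_k=\sum_k\Delta p_k-j=-j$. The Cauchy–Schwarz and Jensen inequalities then give

$$Dj\ge\frac1n\sum_kp_k(\Delta\psi_k)^2\ge\frac{j^2}n.$$

Hence $\mathcal I'(u)=\mathbb E[Dj(u,X_u)]\ge\mathcal I(u)^2/n$. ∎

**Lemma 5.** *We have $\frac12\int_0^v\sqrt{\mathcal I(u)}\,du\le\sigma\,\Psi_n(\mathsf{Ent}(A))$.*

*Proof.* Let $x=\frac12\int_0^v\mathcal I$, so that $x\le\mathsf{Ent}(A)$. We may assume $x>0$. Define

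$$w=\frac v{e^{2x/n}-1},\qquad\mathcal I_*(u)=\frac n{w+v-u}.$$

Then $\mathcal I_*'=\mathcal I_*^2/n$ and $\frac12\int_0^v\mathcal I_*=x$.

The difference $\delta=\mathcal I-\mathcal I_*$ has integral zero and, by Lemma 4, satisfies $\delta'\ge\delta\,(\mathcal I+\mathcal I_*)/n$. Hence $\delta(u)\exp\bigl(-\int_0^u(\mathcal I+\mathcal I_*)/n\bigr)$ is non-decreasing. So there is a $u_0\in[0,v]$ with $\delta\le0$ before $u_0$ and $\delta\ge0$ after $u_0$. Since the square root is concave and $\mathcal I_*^{-1/2}$ is decreasing,

$$\int_0^v\bigl(\sqrt{\mathcal I}-\sqrt{\mathcal I_*}\bigr)\le\frac12\int_0^v\delta\,\mathcal I_*^{-1/2}=\frac12\int_0^v\delta\,\bigl(\mathcal I_*^{-1/2}-\mathcal I_*(u_0)^{-1/2}\bigr)\le0.$$

Finally,

$$\frac12\int_0^v\sqrt{\mathcal I_*}=\sqrt n\bigl(\sqrt{w+v}-\sqrt w\bigr)=\sqrt{nv\,\frac{e^{x/n}-1}{e^{x/n}+1}}=\sigma\Psi_n(x),$$

and $\Psi_n$ is increasing. ∎

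The next lemma shows that the state and its estimate give nearly the same mean to a Lipschitz function, even when the function is selected using the observation. Bounding a transport distance by an integral of the square root of Fisher information is an idea of Otto and Villani [27].

**Lemma 6.** *If the functions $f_k$ are bounded and $L$-Lipschitz, then*

$$\bigl|\mathbb E[f_A(S)-f_A(\Phi^\rho(Y))]\bigr|\le L\bar\sigma\,\Psi_n(\mathsf{Ent}(A)).$$

*Proof.* By mollification, we may assume that the $f_k$ are smooth. Fix $\epsilon\in(0,v)$ and set $g_k(u,x)=f_k(\Phi_{\epsilon,u}(x))$ for $u\in[\epsilon,v]$. Lemma 3 gives $|\nabla g_k|\le L\Lambda$. Since $g_k$ is constant along trajectories of (2),

$$\rho_u\,\partial_ug_k=\tfrac12\nabla\rho_u\cdot\nabla g_k. \tag{7}$$

The forward equation for $\rho_u$ and the backward equation for $p_k$ give

$$\partial_u(p_k\rho_u)=\tfrac12\nabla\cdot(p_k\nabla\rho_u-\rho_u\nabla p_k). \tag{8}$$

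Define

$$G(u)=\mathbb E\,g_A(u,X_u)=\sum_k\int g_k\,p_k\,\rho_u\,dx,$$

where the second expression holds for $u<v$. By bounded convergence, $G$ is continuous on $[\epsilon,v]$.

On compact subintervals of $(\epsilon,v)$, the functions $g_k$, $\nabla g_k$, $p_k$, and the derivatives of $p_k$ are bounded. On the same intervals, $\rho_u$ and its first two spatial derivatives are dominated by one integrable function. We may therefore differentiate under the integral and integrate (8) by parts. The term containing $\nabla\rho_u$ cancels against (7), leaving

$$G'(u)=\frac12\sum_k\int\nabla g_k\cdot\nabla p_k\;\rho_u\,dx.$$

By Cauchy–Schwarz, $\sum_k|\nabla p_k|\le\sqrt j$, so $|G'(u)|\le\frac12L\Lambda\sqrt{\mathcal I(u)}$. Lemma 5 now yields

$$\bigl|\mathbb Ef_A(\Phi_{\epsilon,v}(Y))-\mathbb Ef_A(X_\epsilon)\bigr|=|G(v)-G(\epsilon)|\le L\Lambda\sigma\,\Psi_n(\mathsf{Ent}(A)).$$

Let $\epsilon\downarrow0$, and use bounded convergence and $\Lambda\sigma=\bar\sigma$. ∎

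The last lemma supplies the costs for the converse. It uses random codebooks spread over all of $\mathbb R^n$, a device from coding without a power constraint [28], [29].

**Lemma 7.** *Let $S=M+\varsigma Z$, where $M$ is any random vector in $\mathbb R^n$, $Z$ is an independent standard Gaussian vector, and $\varsigma>0$. Let $k$ be an integer with $\ell=\log k\ge31$. There are bounded 1-Lipschitz functions $f_1,\dots,f_k$ such that*

$$\mathbb E\min_i\mathbb E[f_i(S)\mid M]-\mathbb E\min_if_i(S)\ge\varsigma\bigl(\Psi_n(\ell)-2\sqrt{\log\ell}-3\bigr). \tag{9}$$

*Proof.* By scaling, take $\varsigma=1$. Assume that the right side is positive, since otherwise $f_i=0$ suffices. Define

$$r=\sqrt{\frac n{e^{2\ell/n}-1}},\qquad R=re^{\ell/n},\qquad r_0=re^{(2\log\ell)/n},\qquad r_1=R-1-2\sqrt{\log\ell}.$$

Then $R^2=r^2+n$ and $R-r=\Psi_n(\ell)\le\sqrt{\ell/2}$. Convexity of $x\mapsto re^{x/n}$ gives

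$$r_0-r\le\frac{2\log\ell}\ell\,(R-r)\le\frac{\sqrt2\log\ell}{\sqrt\ell}\le1.$$

So $w=r_1-r_0$ satisfies

$$0<\Psi_n(\ell)-2\sqrt{\log\ell}-2\le w\le\sqrt{\ell/2}. \tag{10}$$

Let $\mathcal C_1,\dots,\mathcal C_k$ be independent homogeneous Poisson processes, independent of $(M,Z)$. Choose their common intensity so that each has $1/\ell$ points on average in a ball of radius $R$. Write $\mathbb E_{\mathcal C}$ for expectation over these processes, and set

$$f_i(s)=\min\bigl\{(\operatorname{dist}(s,\mathcal C_i)-r_0)_+,\ w\bigr\}.$$

*Full information.* A ball of radius $r_0$ contains on average $k\ell^{-1}(r_0/R)^n=\ell$ points of $\bigcup_i\mathcal C_i$. Thus, for every $s$,

$$\mathbb E_{\mathcal C}\min_if_i(s)\le we^{-\ell}\le w/\ell. \tag{11}$$

*Partial information.* Fix $m\in\mathbb R^n$ and let $q(z)=\mathbb P(|Z-z|<r_1)$. By the union bound,

$$\mathbb E_Zf_i(m+Z)\ge w\Bigl(1-\sum_{x\in\mathcal C_i}q(x-m)\Bigr).$$

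Let $E$ be the event that some $\mathcal C_i$ has a point within distance $r$ of $m$. Its probability is at most $k\ell^{-1}(r/R)^n=1/\ell$. Let $U_i$ be the sum above restricted to $|x-m|>r$. Since $f_i\ge0$,

$$\min_i\mathbb E_Zf_i(m+Z)\ge w\bigl(1-\mathbf 1_E-\max_iU_i\bigr). \tag{12}$$

For $|z|>r$, the variance bound in (F3) gives

$$(\mathbb E|Z-z|)^2\ge|z|^2+n-1\ge R^2-1\ge(R-1)^2.$$

The tail bound in (F3) then gives $q(z)\le\ell^{-2}$. Also, $\int q$ is the volume of a ball of radius $r_1\le R$. By (F4) and the inequality $e^x-1\le2x$ on $[0,1]$, we get $\log\mathbb E_{\mathcal C}e^{\ell^2U_i}\le2\ell^2/\ell=2\ell$. Therefore

$$\mathbb E_{\mathcal C}\max_iU_i\le\ell^{-2}\log\sum_i\mathbb E_{\mathcal C}e^{\ell^2U_i}\le\frac3\ell.$$

So the left side of (12) has mean at least $w(1-4/\ell)$, for every $m$.

Combining this with (11) and Fubini's theorem, the left side of (9) has $\mathbb E_{\mathcal C}$-mean at least $w(1-5/\ell)$. By (10), $5w/\ell\le1$, so this mean is at least $\Psi_n(\ell)-2\sqrt{\log\ell}-3$. Some realization of the codebooks attains at least the mean. ∎

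### D. Proof of Theorem 1 and Corollary 1

Run $\mu^{\mathcal F}$, let $\hat S_t=\mathcal F_t(H_t)$, and condition on $H_t^-=h$. By Lemma 3, $S_t$ and $\hat S_t$ have the same conditional law. Since $V_t(\hat S_t)=Q_t(\hat S_t,A_t)$,

$$\mathbb E[Q_t(S_t,A_t)-V_t(S_t)\mid h]=\mathbb E[Q_t(S_t,A_t)-Q_t(\hat S_t,A_t)\mid h]. \tag{13}$$

Given $h$, the action is a function of $Y_t$. Lemma 6 with $f_k=Q_t(\cdot,k)$ bounds (13) by $L_t\bar\sigma\,\Psi_n(\mathsf{Ent}(A_t\mid H_t^-=h))$. Average over $h$ using the concavity of $\Psi_n$, sum over $t$, and apply Lemma 2. Since each entropy is at most $\log K$, this proves (3).

For Corollary 1, replace $A_t$ by $q(A_t)$ on the right side of (13). This changes its value by at most $2\varepsilon$, and Lemma 6 applies to $q(A_t)$. ∎

### E. Proof of Theorem 2

Write $\Theta=\Theta_{n,K}$. If $\Theta\le0$, zero costs suffice. Otherwise $\log K>32$, so $k=K-1$ has $\ell=\log k\ge31$. By concavity,

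$$\Psi_n(\log K)-\Psi_n(\ell)\le\Psi_n(\log(K/k))<\tfrac12.$$

The right side of (9) is therefore at least $\varsigma(\Theta+\frac12)$.

Let the states be i.i.d. $\mathcal N(0,\tau^2I_n)$ regardless of the actions. Then Assumption 2 holds with $\beta=0$, and $Q_t-c_t$ is constant. With $g=\tau^2/(\tau^2+\sigma^2)$, the law of $S_t$ given $H_t$ is $\mathcal N(gY_t,g\sigma^2I_n)$.

*(a)* Take $M=gY_t$ and $\varsigma=\sigma\sqrt g$. Choose $\tau$ so large that $\varsigma(\Theta+\frac12)\ge\sigma(\Theta+\frac14)$. With the functions from Lemma 7, define

$$c_t(s,i)=L_tf_i(s)\quad(i\le k),\qquad c_t(s,K)=L_t\Bigl(\min_{i\le k}f_i(s)+\frac\sigma4\Bigr). \tag{14}$$

Assumption 1 holds. Action $K$ is nearly optimal at every state but optimal at none, so no certainty equivalent policy uses it. Any such policy therefore pays at least $L_t\,\mathbb E\min_i\mathbb E[f_i(S_t)\mid M]$ at time $t$. The policy that always takes action $K$ pays $L_t(\mathbb E\min_if_i(S_t)+\sigma/4)$. By (9), the difference is at least $L_t\sigma\Theta$. Summing over $t$ proves (a).

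*(b)* In the same model, replace action $K$ by a copy of action 1. Then $J^{\mathcal P}-J^{\mathcal M}$ equals $\sum_tL_t$ times the left side of (9).

*(c)* A posterior sample $\hat S_t$ and the state $S_t$ are centered and jointly Gaussian. Each has covariance $\tau^2I_n$, and their cross-covariance is $g\tau^2I_n$. Hence $S_t=g\hat S_t+\varsigma Z$, where $Z$ is standard Gaussian and independent of $\hat S_t$, and

$$\varsigma^2=\tau^2(1-g^2)=\sigma^2g(1+g)\to2\sigma^2\quad\text{as }\tau\to\infty.$$

Choose $\tau$ so that $\varsigma(\Theta+\frac12)\ge\sqrt2\sigma\Theta+\sigma/4$. Apply Lemma 7 with $M=g\hat S_t$ and define the costs by (14). The action $\pi_t(\hat S_t)$ is a function of $M$ with values in $\{1,\dots,k\}$. The comparison in (a) now gives a difference of at least $\sqrt2L_t\sigma\Theta$ at each time. ∎

## V. Conclusion

We treated the estimator in a certainty equivalent policy as a design variable. For Gaussian observation noise and log-concave predictive beliefs, the minimax sub-optimality is asymptotically $\sigma\sqrt{n\tanh(\log K/(2n))}\sum_tL_t$. One deterministic estimator attains it for all costs at once, so estimation and control can be designed separately at no asymptotic loss in the worst case. This estimator reproduces the law of the state, and in high dimension it can far outperform the estimator with the smallest error.

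Our proofs use a Gaussian measurement of the whole state and an exactly computed flow. We have not determined the minimax value for other sensors, or the exact constant when $n$ or $K$ is fixed.

## Appendix A: Proof of Proposition 1

Let $m=\lceil\log_2(2n)\rceil$ and $d=\sigma/\sqrt m$. Let $\nu_0$ and $\nu_1$ be the laws of $d$ times a $\mathrm{Binomial}(m,\frac12)$ variable conditioned to be even and odd, respectively. With $\delta_x$ the point mass at $x$, we have $\nu_0-\nu_1=2^{1-m}(\delta_0-\delta_d)^{*m}$. In one dimension $\gamma_{\sigma^2}=\gamma_{d^2}^{*m}$, and

$$\|(\delta_0-\delta_d)*\gamma_{d^2}\|_1\le d\,\|\gamma_{d^2}'\|_1=\sqrt{2/\pi}<1.$$

By Young's inequality, $\nu_0*\gamma_{\sigma^2}$ and $\nu_1*\gamma_{\sigma^2}$ are within $2^{-m}\le1/(2n)$ in total variation. Their $n$-fold products are within $1/2$.

Draw $\xi\in\{0,1\}$ uniformly and let $S_1\sim\nu_\xi^{\otimes n}$. Any guess of $\xi$ from $Y_1$ is wrong with probability at least $1/4$. The supports $D_0$ and $D_1$ of the two product measures are at distance at least $d\sqrt n$. Define

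$$c_1(s,i)=\min\{\operatorname{dist}(s,D_i),\,d\sqrt n\}\quad(i=0,1),\qquad c_1(s,2)=\min_{i=0,1}c_1(s,i)+\frac{d\sqrt n}{20}.$$

A certainty equivalent policy uses only actions 0 and 1, so its expected cost is at least $d\sqrt n/4$. Action 2 costs $d\sqrt n/20$ almost surely. The difference is at least $d\sqrt n/5$. ∎

## Appendix B: Proof of Lemma 1

We use induction on $t$. The belief $b_1$ is log-concave by assumption. Let $U(w)=2\log\cosh(w/(2\tau))$, so that $U''\ge0$ and $|U'|\le1/\tau$. Let $\chi$ be the density of $W_t^0$. Then

$$b_{t+1}(s'\mid h_{t+1}^-)\propto\iint b_t(s\mid h_t^-)\,\chi(w)\,e^{-\Xi(s,w,s')}\,ds\,dw,$$

where

$$\Xi(s,w,s')=\frac{|s-y_t|^2}{2\sigma^2}+\sum_{i=1}^nU\bigl(s'_i-w-f^i(s,a_t)\bigr).$$

Differentiate $\Xi$ twice in a direction whose $s$-component is $z$. The terms containing $U''$ are non-negative. By (4), the remaining terms sum to at least $(\sigma^{-2}-\kappa/\tau)|z|^2\ge0$. Thus $\Xi$ is convex and the integrand is log-concave in $(s,w,s')$. By (F1), $b_{t+1}$ is log-concave. ∎
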